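# Adaptive Importance Sampling for Stochastic Root Finding When Only the Oracle Sampler Has Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jiang, Lam and Fu showed that sample average approximation with adaptive importance sampling has the same normal limit as an oracle that tunes its sampler to the unknown root. Their theorem requires finite second moments, a Lindeberg condition and a martingale entropy bound along the whole sequence of samplers. We remove these requirements whenever the sampler depends on the root estimate in a Hellinger-Lipschitz way at the root. For smooth problems, the only variance that must be finite is the one appearing in the limit. We also find exactly how much smoothness of the sampler is needed. If the oracle's outputs have a finite moment of order $r\ge2$, a Hellinger modulus $m$ guarantees the oracle limit if and only if $m(t)=O(t^{r/(2r-2)})$. We give versions for empirical quantiles and stochastic approximation, and an example in which the oracle limit holds although every mistuned sampler has infinite variance.

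## 1. Introduction

Many tasks in simulation, including quantile estimation, calibration and stochastic optimization, amount to solving $f(\theta)=c$, where $f$ is an expectation that has to be sampled. When rare events drive this expectation, importance sampling (IS) is the usual remedy. A good sampler, however, depends on the root $\theta^*$ being sought.

He et al. (2021), henceforth HJLF, break this circle by adaptation. They take a black box $I$ that returns a good IS parameter for estimating $f(\theta)$ at any given $\theta$, and feed it the latest root estimate. Their main theorem states that the resulting sample average approximation (SAA) obeys the central limit theorem (CLT) of the *oracle*, which uses $I(\theta^*)$ throughout.

That theorem asks much more of the black box than that it does its job. SAA reuses a sample tuned to one value of $\theta$ at all other values, and HJLF control the second moments of all these mismatched outputs. An efficient black box offers no such control. It can have bounded outputs at its own target and infinite variance at every other target (Section 7).

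We show that this control is unnecessary.

1. The oracle CLT holds if the oracle satisfies classical i.i.d. conditions and the black box is Lipschitz at $\theta^*$ in Hellinger distance (Theorem 2 and Proposition 2). The other samplers need only slightly more than a first moment. For smooth problems, one finite variance suffices (Corollary 1).
2. Higher moments of the oracle allow a rougher black box, and we determine the exact trade-off (Theorem 3). In particular, with two moments, no modulus weaker than Lipschitz is enough.
3. The same approach gives CLTs for stochastic approximation (SA) and for empirical quantiles (Theorems 4 and 5).

The algorithms are unchanged. In the analysis we cap each weight at a multiple of the oracle's weight. The capped part is compared with an i.i.d. sample. The part above the cap may have infinite variance, but its conditional mean is of smaller order than the current estimation error. The error in turn is driven by the past excesses, and we show that this feedback dies out on the scale of the CLT.

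Section 2 reviews the literature and Section 3 sets up the problem. Section 4 contains the main results. Sections 5 and 6 treat quantiles and Jacobian-dependent samplers. Section 7 gives the example and Section 8 concludes. Proofs are in the appendices.

## 2. Related Work

The closest work is HJLF, whose numbering we take from the February 2021 arXiv version. Their Theorem 3 is the SAA result that we strengthen. Their Theorems 5–7 cover SA and empirical quantiles. Earlier, Egloff and Leippold (2010) proved consistency of adaptive quantile estimators, and Bardou et al. (2009) proved an oracle CLT for value-at-risk.

Two later papers develop the subject in other directions. Aolaritei et al. (2025) learn the sampler without a black box, for linearly constrained convex problems. Lam and Meesena (2026) study how the cost of stochastic gradient descent grows with rarity.

For a fixed integral, Delyon and Portier (2018) prove an oracle CLT under moments of order above two, bounded along the sampler sequence. Miasojedow et al. (2014) treat Monte Carlo maximum likelihood, and Feng et al. (2018) prove uniform convergence of adaptive SAA. Bibaut et al. (2021) give maximal inequalities under deterministic bounds on the weights and sequential bracketing entropy. To our knowledge, the existing CLTs for adaptive root finding all require finite variance of the samplers actually used.

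Several of our tools are borrowed. The i.i.d. equicontinuity condition is that of Huber (1967) and Pakes and Pollard (1989). Obtaining a weighted estimator by averaging out a rejection step is a classical idea (Casella and Robert 1996, Chen 2005). Haghtalab et al. (2021) couple adaptive with independent samples in online learning. Capped weights and first-moment error bounds for a fixed sampler appear in Ionides (2008) and Chatterjee and Diaconis (2018). Our contribution is the feedback argument and the exact threshold it leads to.

## 3. Problem Setting and Motivation

Let $P$ have density $\phi$ with respect to a measure $\lambda$. Write $Pg=\int g\,dP$ and $F_\theta=F(\cdot,\theta)$. We seek the solution $\theta^*$, interior to $\Theta\subset\mathbb R^d$, of
$$f(\theta):=PF_\theta=c\in\mathbb R^d .$$
Let $\Theta_\delta$ be the open ball of radius $\delta$ about $\theta^*$. To make suprema measurable, we assume that every $\theta$ is a limit of points $\theta_k$ from a fixed countable set, with $F_{\theta_k}\to F_\theta$ pointwise.

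A *sampler* $Q$ has a density $\phi_Q$ that is positive on $\{\phi>0\}$. Its weight is $\ell_Q=\phi/\phi_Q$. Weights vanish off $\{\phi>0\}$, so functions need only be defined on that set. For a family $\{P_\alpha\}$ we write $\phi_\alpha$ and $\ell_\alpha$. The oracle parameter is $\alpha^*=I(\theta^*)$, and we abbreviate its objects as $P_*,\phi_*,\ell_*,E_*$. The Hellinger distance is given by $H^2(Q,Q')=\int(\sqrt{\phi_Q}-\sqrt{\phi_{Q'}})^2d\lambda$.

Let $J$ be the Jacobian of $f$ at $\theta^*$ and let $\Sigma=\mathrm{Var}_*(F_{\theta^*}\ell_*)$. The *oracle CLT* is the statement
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-\top}).\tag{1}$$

The limit involves one sampler and one value of $\theta$. To reach it, HJLF impose second-moment growth at every $\theta$ (their Assumption 1), a conditional $L^2$ entropy bound (Assumption 4), a Lindeberg condition (Assumption 5), and continuity of second moments in $\alpha$. Each of these restricts samplers other than $P_*$.

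## 4. Adaptive Importance Sampling

### 4.1. Main Procedures

Let $\mathcal F_n$ be the history after $n$ draws and let $E_n=E[\,\cdot\mid\mathcal F_n]$. Given $\mathcal F_{n-1}$, the draw $X_n$ has law $P_{\alpha_n}$. Put $\ell_n=\ell_{\alpha_n}$, $\phi_n=\phi_{\alpha_n}$ and
$$\hat f_n(\theta)=\frac1n\sum_{i=1}^n(F_\theta\ell_i)(X_i),\qquad M_ng=\sum_{i=1}^n\{(g\ell_i)(X_i)-Pg\}.$$
Both procedures below are those of HJLF, with $\Pi$ denoting projection.

**Algorithm 1 (SAA).** Draw $X_n$, solve $\hat f_n(\theta)=c$ for $\hat\theta_n$, and set $\alpha_{n+1}=\Pi_{A_{n+1}}[I(\hat\theta_n)]$.

The truncation sets $A_n$ increase, and we assume that one of them contains $I(\Theta_\delta)$ for some $\delta>0$. Since $\hat f_n$ may jump, we allow approximate solutions. We require only that, almost surely for all large $n$, $\hat\theta_n\in\Theta$ and
$$n\|\hat f_n(\hat\theta_n)-c\|\le\epsilon_n\sqrt n+C_0\max_{i\le n}\|(F_{\hat\theta_n}\ell_i)(X_i)\|,\tag{2}$$
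where $C_0$ and $\epsilon_n\to0$ are constants.

**Algorithm 2 (SA).** Draw $X_n$ with $\alpha_n=I(\hat\theta_{n-1})$ and set
$$\hat\theta_n=\Pi_A\big[\hat\theta_{n-1}-\gamma_n\{(F_{\hat\theta_{n-1}}\ell_n)(X_n)-c\}\big],\qquad\gamma_n=\gamma n^{-a}.$$
Report $\hat\theta_n$ if $a=1$, and the average $\bar\theta_n$ of the iterates if $1/2<a<1$.

### 4.2. Theoretical Results

#### 4.2.1. SAA with Adaptive IS

We begin with consistency, which needs no variance.

**Assumption 1.** There are a function $G\ge\sup_\theta\|F_\theta\|$ with $PG<\infty$ and an $\epsilon\in(0,1)$ such that $W_n=(G\ell_n)(X_n)$ satisfies
$$\sum_n n^{-1}E\big[W_n\mathbf 1\{W_n>n^{1-\epsilon}\}\big]<\infty .$$

By Markov's inequality, this holds if $EW_n^2=O(n^{1-\epsilon'})$ for some $\epsilon'>0$, the growth rate used by HJLF. It also holds if merely $\sup_nE[W_n\log_+^2W_n]<\infty$.

**Lemma 1.** Under Assumption 1, $M_ng/n\to0$ a.s. for each $g$ with $\|g\|\le G$.

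**Assumption 2.** Each coordinate of $\{F_\theta:\theta\in\Theta\}$ can be covered by finitely many brackets of arbitrarily small $L^1(P)$ size.

Given the envelope $G$, this holds if $\Theta$ is compact and $F$ is continuous in $\theta$. It also holds for the indicators used in quantile estimation.

**Assumption 3.** The function $f$ is differentiable at $\theta^*$, $J$ is invertible, and $\inf_{\theta\in\Theta\setminus\Theta_\delta}\|f(\theta)-c\|>0$ for every $\delta>0$.

**Theorem 1 (Consistency of SAA).** Under Assumptions 1–3, $\sup_\theta\|\hat f_n(\theta)-f(\theta)\|\to0$ and $\hat\theta_n\to\theta^*$ a.s.

The next notion concerns i.i.d. sampling only. For $Y_j$ i.i.d. from $Q$, let $S_ng=\sum_{j\le n}\{(g\ell_Q)(Y_j)-Pg\}$. We call $Q$ **regular** if the following two conditions hold.

- **(R1)** There are a function $\bar F\ge0$ with $E_Q(\bar F\ell_Q)^2<\infty$ and functions $0\le L_\delta\le G$ with $PL_\delta\to0$ as $\delta\downarrow0$, such that for small $\delta$,
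$$\|F_\theta\|\le\bar F+L_\delta\|\theta-\theta^*\|\quad\text{for all }\theta\in\Theta_\delta .$$
- **(R2)** For every $\eta>0$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\Big(\sup_{\theta\in\Theta_\delta}\frac{\|S_n(F_\theta-F_{\theta^*})\|}{\sqrt n+n\|\theta-\theta^*\|}>\eta\Big)=0 .$$

Condition (R1) is weaker than a square-integrable local envelope, which is the case $L_\delta=0$. Condition (R2) is the Huber–Pakes–Pollard condition.

**Proposition 1.** The sampler $Q$ is regular in each of the following cases, with $L_\delta=0$ in (b) and (c).

(a) $F(x,\cdot)$ is differentiable at $\theta^*$ for $P$-a.e. $x$, $\|F_\theta-F_{\theta^*}\|\le G\|\theta-\theta^*\|$ near $\theta^*$, and $E_Q\|F_{\theta^*}\ell_Q\|^2<\infty$.

(b) For some $\delta$, the coordinates of $\{F_\theta\ell_Q:\theta\in\Theta_\delta\}$ are $Q$-Donsker with a square-integrable envelope, and $F_\theta\to F_{\theta^*}$ in $P$-probability as $\theta\to\theta^*$. Given the envelope, the Donsker property is automatic if the coordinates of $\{F_\theta\}$ are VC-subgraph classes.

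(c) $Q=P_*$, the hypotheses of HJLF's Theorem 3 hold, and $P_{\alpha_n}\to P_*$ in total variation a.s.

Given $Q$, $\bar F$ and a constant $K\ge1$, define the **overflow**
$$\omega(\alpha)=P\big(\bar F\,\mathbf 1\{\ell_\alpha>K\ell_Q\}\big).$$
It records where the weight exceeds the cap $K\ell_Q$, but not by how much.

**Assumption 4.** For some regular $Q$ and some $K\ge1$, almost surely $P_{\alpha_n}\to P_*$ in total variation and
$$\omega(\alpha_{n+1})=o\big(\|\hat\theta_n-\theta^*\|+n^{-1/2}\big).\tag{3}$$

This can be checked from the black box alone.

**Proposition 2.** Suppose that $\hat\theta_n\to\theta^*$ a.s. in Algorithm 1, and write $u=\|\theta-\theta^*\|$. Assumption 4 holds in each of the following cases.

(a) $P_*$ is regular, $E_*(\bar F\ell_*)^r<\infty$ for some $r\in[2,\infty)$, and $H(P_{I(\theta)},P_*)=O(u^\beta)$ with $\beta\ge r/(2r-2)$. More precisely, with $Q=P_*$ and $K=4$,
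$$\omega(I(\theta))=o\big(u^{2\beta(1-1/r)}\big).\tag{4}$$

(b) $P_*$ is regular, $\phi_\alpha=\phi\exp(\alpha^\top t-\psi(\alpha))$ with $\psi$ finite near $\alpha^*$, and $\|I(\theta)-\alpha^*\|=o(1/\log(1/u))$.

(c) Near $\theta^*$, the coordinates of $\{F_\theta\}$ are VC-subgraph classes, $\|F_\theta\|\le\bar F$, and $F_\theta\to F_{\theta^*}$ in $P$-probability. Some $V$ with $PV<\infty$ dominates $\bar F^2\ell_\alpha$ for all $\alpha$ near $\alpha^*$. The map $I$ is continuous at $\theta^*$, and $\alpha\mapsto P_\alpha$ is continuous in total variation at $\alpha^*$.

**Theorem 2 (Asymptotic normality of SAA).** Under Assumptions 1–4, an extension of the probability space carries an i.i.d. sequence $X_i^*\sim P_*$ such that
$$\sqrt n(\hat\theta_n-\theta^*)=-\frac{J^{-1}}{\sqrt n}\sum_{i=1}^n\big\{(F_{\theta^*}\ell_*)(X_i^*)-c\big\}+o_P(1).\tag{5}$$
In particular, the oracle CLT (1) holds. If $L_\delta=0$ in (R1), Assumptions 1 and 2 may be replaced by $\hat\theta_n\to\theta^*$ a.s.

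Propositions 1(a) and 2(a), with $r=2$, give the simplest form of the result.

**Corollary 1 (One finite variance suffices).** Let Assumptions 1–3 hold. Suppose that $F(x,\cdot)$ is differentiable at $\theta^*$ for $P$-a.e. $x$, and that $\|F_\theta-F_{\theta^*}\|\le G\|\theta-\theta^*\|$ near $\theta^*$. If $\Sigma$ is finite and $H(P_{I(\theta)},P_*)=O(\|\theta-\theta^*\|)$, then (1) holds.

By Proposition 1(c), Theorem 2 contains HJLF's Theorem 3 for every Hellinger-Lipschitz black box. It also contains it for exponential twisting with any Hölder continuous $I$, which covers all their examples. For these black boxes, the entropy, Lindeberg and variance-continuity conditions on the other samplers can be deleted.

We do not claim this for a black box that is merely continuous. The next result shows that the deletion is then impossible.

**Theorem 3 (Exact smoothness threshold).** Let $r\in[2,\infty)$, and let $m$ be continuous and nondecreasing with $m(0)=0$. The following are equivalent.

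(i) $m(t)=O(t^{r/(2r-2)})$ as $t\downarrow0$.

(ii) Algorithm 1 satisfies (1) in every problem where Assumptions 1–3 hold, $P_*$ is regular with $E_*(\bar F\ell_*)^r<\infty$, and $H(P_{I(\theta)},P_*)=O(m(\|\theta-\theta^*\|))$.

If (i) fails, there are counterexamples with $d=1$, $F$ linear in $\theta$, $I$ continuous, and $\sup_{\theta\ne\theta^*}\omega(I(\theta))/|\theta-\theta^*|$ arbitrarily small. Hence $o$ cannot be replaced by $O$ in (3).

#### 4.2.2. SA with Adaptive IS

Let $d=1$, $J>0$ and $\Sigma>0$, and let $A$ be a compact interval with $\theta^*$ in its interior. Here we take convergence of the iterates as a hypothesis.

**Theorem 4 (Asymptotic normality of SA).** Suppose that $\hat\theta_n\to\theta^*$ a.s. in Algorithm 2. Let $Q$, $K$ and $\bar F\ge|F_{\theta^*}|$ satisfy $E_Q(\bar F\ell_Q)^2<\infty$. As $\theta\to\theta^*$, suppose that $F_\theta\to F_{\theta^*}$ in $P$-probability, $P_{I(\theta)}\to P_*$ in total variation, and
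$$|f(\theta)-c-J(\theta-\theta^*)|+P(|F_\theta|-\bar F)_++\omega(I(\theta))=o(|\theta-\theta^*|^{1/a}).\tag{6}$$

(i) If $a=1$ and $2\gamma J>1$, then $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\gamma^2\Sigma/(2\gamma J-1))$.

(ii) If $1/2<a<1$, then $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma/J^2)$.

These are the limits in HJLF's Theorems 5 and 6, obtained without bounded or uniformly integrable noise variances. By (4), the overflow term satisfies (6) when $a\beta\ge r/(2r-2)$.

## 5. Quantile Estimation with Adaptive Importance Sampling

Let $h(X)$ have a continuous distribution function under $P$, with derivative $f_h(q^*)>0$ at its $p$-quantile $q^*$. Algorithm 1 becomes
$$\hat q_n=\inf\Big\{q:\frac1n\sum_{i\le n}\mathbf 1\{h(X_i)\le q\}\ell_i(X_i)\ge p\Big\},$$
with any default parameter while this set is empty. Upper tails are handled by replacing $h$ with $-h$.

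**Theorem 5 (Consistency and asymptotic normality of the empirical quantile).** Let $G=\mathbf 1\{h\le q^*+\delta_0\}$ for some $\delta_0>0$. Suppose that the series in Assumption 1 converges and that $E_*(G\ell_*)^2<\infty$. Suppose also that the black box is Hellinger-Lipschitz at $q^*$, or meets another condition of Proposition 2 with $\bar F=G$. Then $\hat q_n\to q^*$ a.s. and
$$\sqrt n(\hat q_n-q^*)\Rightarrow\mathcal N\Big(0,\frac{\mathrm{Var}_*(\mathbf 1\{h\le q^*\}\ell_*)}{f_h(q^*)^2}\Big).$$

In cases (a) and (b) of Proposition 2, this dispenses with the integrable bound on all nearby weights and with the variance continuity that HJLF's Theorem 7 assumes.

## 6. Multidimensional Setting

Theorems 1–3 hold in any dimension. For $d>1$, HJLF also let the black box depend on an estimated Jacobian. The proof of Theorem 2 does not use the rule generating $\alpha_n$, so it covers this variant whenever Assumption 4 holds, with $\alpha^*$ the limiting parameter.

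By the proof of Proposition 2, $\alpha_n\to\alpha^*$ a.s. is enough in case (c). In case (b), $\|\alpha_n-\alpha^*\|=o(1/\log n)$ a.s. is enough. We make no claim for general Hellinger-Lipschitz families when the Jacobian estimate has no convergence rate.

## 7. Example

We calibrate the drift of a Brownian motion observed at a random horizon. Let $X=(T,Z)$ with $T$ lognormal. Given $T$, let $Z\sim\mathcal N(\alpha T,T)$ under $P_\alpha$, and take $P=P_0$. Then $\ell_\alpha=1/\Lambda_\alpha$, where $\Lambda_\alpha=\exp(\alpha Z-\alpha^2T/2)$.

We seek the drift in $\Theta=[1,2]$ at which $\{Z>0\}$ has probability $c$. With $\Phi$ the standard normal distribution function,
$$F_\theta=\mathbf 1\{Z>0\}\Lambda_\theta,\qquad f(\theta)=E\,\Phi(\theta\sqrt T),\qquad f(1)<c<f(2).$$
Take $I(\theta)=\theta$ and $A_n=[1,2]$. At its own target, each sampler returns an indicator. At every other target its variance is infinite, because for $\theta\ne\alpha$ in $[1,2]$,
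$$E_\alpha(F_\theta\ell_\alpha)^2=E\big[e^{(\theta-\alpha)^2T}\,\Phi((2\theta-\alpha)\sqrt T)\big]\ge\tfrac12Ee^{(\theta-\alpha)^2T}=\infty .$$
HJLF's Theorem 3 therefore applies for no value of $c$.

We now check Corollary 1. Put $Y=1+|Z|+2T$. Since $|\partial_\theta\Lambda_\theta|\le(Y-1)\Lambda_\theta$, we have $\sup_\theta\Lambda_\theta\le Y\int_1^2\Lambda_\theta\,d\theta$. Thus $G=Y^2\int_1^2\Lambda_\theta\,d\theta$ bounds both $F_\theta$ and its derivative. Also $\log_+(G\ell_\alpha)\le CY$ uniformly in $\alpha$, so
$$PG+\sup_nE[W_n\log_+^2W_n]\le C'\int_1^2E_\theta Y^4\,d\theta<\infty .$$
This gives Assumption 1. Compactness and continuity give Assumption 2, and $f'>0$ gives Assumption 3. Exact solutions eventually exist by Lemma 1 and the intermediate value theorem. Finally,
$$H^2(P_\theta,P_{\theta^*})=2E\big[1-e^{-(\theta-\theta^*)^2T/8}\big]\le(\theta-\theta^*)^2ET/4 .$$
Hence, for every admissible $c$,
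$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N\big(0,c(1-c)/f'(\theta^*)^2\big).$$

## 8. Conclusion

Adaptive SAA attains the oracle's limit law under second-moment assumptions on the oracle alone, provided the black box is smooth enough at the root. Theorem 3 identifies the smoothness required. The results concern convergence in distribution for a fixed problem. They do not assert convergence of mean squared errors or uniformity in the rarity level.

## Appendix A. Proofs of the Convergence Results

### A.1. Proofs of Lemma 1 and Theorem 1

Split $(g\ell_n)(X_n)$ according to whether $W_n\le n^{1-\epsilon}$, and center each part given $\mathcal F_{n-1}$. The first part has second moment at most $n^{1-\epsilon}PG$, so its series with coefficients $1/n$ is an $L^2$-bounded martingale. The corresponding series for the second part converges absolutely a.s. by Assumption 1. Kronecker's lemma gives Lemma 1.

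Clip the brackets of Assumption 2 to $[-G,G]$ and apply Lemma 1 to their finitely many endpoints. Letting the bracket size decrease gives uniform convergence of $\hat f_n$. Lemma 1 with $g=G$ gives $W_n/n\to0$, and hence $\max_{i\le n}W_i/n\to0$. By (2), $f(\hat\theta_n)\to c$, and Assumption 3 gives $\hat\theta_n\to\theta^*$. ∎

### A.2. Proof of Theorem 2

Put $w=K\ell_Q$, $\bar\ell_i=\ell_i\wedge w$ and $\omega_i=\omega(\alpha_i)$. By (R1), $P(\bar F^2w)<\infty$. Since $\bar\ell_i^2\phi_i\le w\phi$, for all $t\ge0$,
$$E_{i-1}\big[(\bar F\bar\ell_i)^2(X_i)\,\mathbf 1\{(\bar F\bar\ell_i)(X_i)>t\}\big]\le P\big(\bar F^2w\,\mathbf 1\{\bar Fw>t\}\big).\tag{A.1}$$
The excess over the cap satisfies
$$E_{i-1}\big[(\bar F(\ell_i-\bar\ell_i))(X_i)\big]\le\omega_i .\tag{A.2}$$

Let $F^\circ_\theta(x)$ be the projection of $F_\theta(x)$ onto the ball of radius $\bar F(x)$. Then $F^\circ_{\theta^*}=F_{\theta^*}$ and
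$$\|F_\theta-F_\theta^\circ\|\le L_\delta\|\theta-\theta^*\|\quad\text{for }\theta\in\Theta_\delta .\tag{A.3}$$
For a signed measure $\mu$, define the nonnegative convex functional
$$\Delta_n(\mu)=\sup_{\theta\in\Theta_\delta}\big\{\|\mu(F^\circ_\theta-F_{\theta^*})\|-\eta n\|\theta-\theta^*\|\big\},$$
whose dependence on $\eta,\delta>0$ we suppress.

#### A.2.1. Comparison with an i.i.d. sample

Adjoin a point $\partial$ at which all functions vanish, and let $\nu=K^{-1}Q+(1-K^{-1})\delta_\partial$.

**Lemma A.1.** On an extension of the probability space there are i.i.d. $\tilde Y_i\sim\nu$ with the following property. Let $\tilde S_ng=\sum_{i\le n}\{(gw)(\tilde Y_i)-Pg\}$. There are adapted $\zeta_i\ge(\bar F(\ell_i-\bar\ell_i))(X_i)+\omega_i$ with $E_{i-1}\zeta_i\le3\omega_i$ such that, for all $\eta,\delta$ and $U_n=\sum_{i\le n}\zeta_i$,
$$\Delta_n(M_n)\le E_n\Delta_n(\tilde S_n)+2U_n .$$

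*Proof.* Let $a_i=1\wedge\{\phi_Q/(K\phi_i)\}$ and $\nu_i=\nu-a_i\phi_i\lambda$. The measure $\nu_i$ is nonnegative, with mass $m_i=E_{i-1}[1-a_i(X_i)]$. Put $\chi_i=(1-a_i(X_i))/m_i$, with $0/0=0$, and
$$\pi_i=a_i(X_i)\delta_{X_i}+\chi_i\nu_i .$$
This is an $\mathcal F_i$-measurable probability measure with $E_{i-1}\pi_i=\nu$. Given the entire run, draw the $\tilde Y_i\sim\pi_i$ independently. Successive conditioning gives $E\prod_{i\le n}\pi_i(B_i)=\prod_{i\le n}\nu(B_i)$ for all measurable $B_i$. So the $\tilde Y_i$ are i.i.d. with law $\nu$.

We have $wa_i=\bar\ell_i$ and
$$\nu_i(\bar Fw)=\int\bar Fw\,(K^{-1}\phi_Q-\phi_i)_+\,d\lambda\le\omega_i .$$
Set $\zeta_i=(\bar F(\ell_i-\bar\ell_i))(X_i)+(1+\chi_i)\omega_i$. Then $E_{i-1}\zeta_i\le3\omega_i$ by (A.2), and $\|(g\ell_i)(X_i)-\pi_i(gw)\|\le\zeta_i$ simultaneously for all $\|g\|\le\bar F$. Summing gives $\|M_ng-E_n\tilde S_ng\|\le U_n$. Since $\|F^\circ_\theta-F_{\theta^*}\|\le2\bar F$, Jensen's inequality completes the proof. ∎

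**Lemma A.2.** For each $\eta>0$, $\lim_{\delta\downarrow0}\limsup_nn^{-1/2}E\Delta_n(\tilde S_n)=0$.

*Proof.* By (A.3) and the law of large numbers for $L_\delta\ell_Q$, condition (R2) also holds for $F^\circ$. Hence $Z=\Delta_n(S_n)/\sqrt n$ satisfies $\lim_\delta\limsup_n\Pr(Z>\epsilon)=0$ for each $\epsilon>0$.

Replacing $Y_j$ by $Y_j'$ changes $\Delta_n(S_n)$ by at most $2(\bar F\ell_Q)(Y_j)+2(\bar F\ell_Q)(Y_j')$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le v:=8E_Q(\bar F\ell_Q)^2$. By Cauchy–Schwarz,
$$EZ\le\epsilon+(\sqrt v+EZ)\Pr(Z>\epsilon)^{1/2}.$$
This proves the claim with $S_n$ in place of $\tilde S_n$.

In law, $\tilde S_n=KS_k+(Kk-n)P$, where $k\sim\mathrm{Bin}(n,1/K)$ is independent of the $Y_j$. In this representation,
$$\Delta_n(\tilde S_n)\le K\Delta_k(S_k)+|Kk-n|\Big(\sup_{\theta\in\Theta_\delta}\|PF^\circ_\theta-c\|+\eta\delta\Big).$$
The last factor tends to zero with $\delta$, and $E|Kk-n|\le\sqrt{Kn}$. Given $\epsilon$ and a small enough $\delta$, there is a $C$ with $E\Delta_j(S_j)\le\epsilon\sqrt j+C$ for all $j$. The first term therefore has mean at most $\epsilon\sqrt{Kn}+KC$. ∎

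#### A.2.2. The feedback inequality

**Lemma A.3.** Let $\zeta_n,R_n\ge0$ be adapted and integrable, with $ER_n\le C\sqrt n$, and let $U_n=\sum_{i\le n}\zeta_i$. Let $0<\kappa\le1/4$. Suppose that almost surely, for all large $n$,
$$E_n\zeta_{n+1}\le\kappa(R_n+U_n)/n .\tag{A.4}$$
Then $\limsup_n\Pr(U_n>t\sqrt n)\le4\kappa C/t$ for all $t>0$, and $U_n=O(n^{3/5})$ a.s.

*Proof.* Let $\tau$ be the first $n\ge n_0$ at which (A.4) fails. It is a stopping time, and $\Pr(\tau=\infty)\to1$ as $n_0\to\infty$. For $n\ge n_0$, the numbers $y_n=EU_{n\wedge\tau}$ satisfy
$$y_{n+1}\le(1+\kappa/n)y_n+\kappa Cn^{-1/2}.$$
Since $\prod_{j=k+1}^{n-1}(1+\kappa/j)\le(n/k)^\kappa$,
$$y_n\le O(n^\kappa)+\kappa Cn^\kappa\sum_{k<n}k^{-1/2-\kappa}\le O(n^\kappa)+4\kappa C\sqrt n .$$
Markov's inequality, followed by $n_0\to\infty$, gives the first claim. For the second, apply Markov's inequality and Borel–Cantelli to $U_{2^j\wedge\tau}$ at level $2^{3j/5}$, and use the monotonicity of $U_n$. ∎

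#### A.2.3. Completion of the proof

Theorem 1 gives $e_n:=\|\hat\theta_n-\theta^*\|\to0$ a.s., and Lemma 1 gives $M_nL_\delta/n\to0$ a.s. Assumptions 1 and 2 enter only through these two facts, which justifies the last sentence of the theorem.

Write $g=F_{\theta^*}$ and define
$$N_n=\sum_{i\le n}\{(g\bar\ell_i)(X_i)-E_{i-1}(g\bar\ell_i)(X_i)\},\qquad B_n=\max_{i\le n}(\bar F\bar\ell_i)(X_i).$$
By (A.1), $E\|N_n\|^2=O(n)$ and $EB_n^2=o(n)$. By (A.2) and the lower bound on $\zeta_i$, $\|M_ng-N_n\|\le U_n$.

*Step 1: a basic inequality.* Fix $\eta\in(0,1)$. By (R1) and Lemma A.2, choose $\delta$ so that $PL_\delta\le\eta$ and $V_n:=E_n\Delta_n(\tilde S_n)$ satisfies $\limsup_n EV_n/\sqrt n\le\eta$. Almost surely, for all large $n$,
$$\begin{aligned}
\|M_n(F_{\hat\theta_n}-g)\|&\le V_n+2U_n+4\eta ne_n,\\
n\|\hat f_n(\hat\theta_n)-c\|&\le\eta\sqrt n+C_0(B_n+U_n+2\eta ne_n),\\
\|f(\hat\theta_n)-c-J(\hat\theta_n-\theta^*)\|&\le\eta e_n .
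\end{aligned}$$
The first line uses Lemma A.1 and (A.3), the second uses (2) and (R1), and the third uses differentiability. The first two also use $\sum_{i\le n}(L_\delta\ell_i)(X_i)\le2\eta n$ for large $n$. Since $n\hat f_n(\theta)=nf(\theta)+M_nF_\theta$, it follows that
$$\|nJ(\hat\theta_n-\theta^*)+N_n\|\le V_n+\eta\sqrt n+(5+2C_0)(B_n+U_n+\eta ne_n).\tag{A.5}$$

*Step 2: the rate.* Choose $\eta$ with $(5+2C_0)\eta\le1/(2\|J^{-1}\|)$, and put $R_n=\sqrt n+\|N_n\|+V_n+B_n$. Then $ER_n=O(\sqrt n)$. By (A.5), there is a constant $C_1$ such that eventually
$$ne_n+\sqrt n\le C_1(R_n+U_n).$$
By (3), almost surely
$$E_n\zeta_{n+1}\le3\omega_{n+1}=o\big((R_n+U_n)/n\big).$$
Lemma A.3 thus applies with every $\kappa\in(0,1/4]$. It gives $U_n=o_P(\sqrt n)$, and hence $ne_n=O_P(\sqrt n)$.

The variables $U_n$, $B_n$ and $e_n$ do not depend on $\eta$. Letting $\eta\downarrow0$ in (A.5), with Markov's inequality for $V_n$, gives
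$$nJ(\hat\theta_n-\theta^*)=-N_n+o_P(\sqrt n).\tag{A.6}$$

*Step 3: the oracle sample.* On almost every run, convergence in total variation implies $\ell_i\to\ell_*$ in $P$-probability. Since $\omega_i\to0$, Fatou's lemma gives
$$\ell_*\le w\quad P\text{-a.e. on }\{\bar F>0\}.\tag{A.7}$$

Use the construction in Lemma A.1 with $(P_*,1)$ in place of $(Q,K)$ to obtain i.i.d. $X_i^*\sim P_*$. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $X_1^*,\dots,X_i^*$. Given $\mathcal G_{i-1}$, the pair $(X_i,X_i^*)$ is a maximal coupling of $P_{\alpha_i}$ and $P_*$. Thus $\xi_i=(g\bar\ell_i)(X_i)-(g\ell_*)(X_i^*)$ has conditional second moment at most
$$\int\|g\|^2\Big\{(\bar\ell_i-\ell_*)^2(\phi_i\wedge\phi_*)+2\bar\ell_i^2(\phi_i-\phi_*)_++2\ell_*^2(\phi_*-\phi_i)_+\Big\}d\lambda .$$
By (A.7), the integrand is at most $4\bar F^2w\phi$. After division by $\phi$, it tends to zero in $P$-probability on almost every run. Two applications of dominated convergence give $E\|\xi_i\|^2\to0$. Hence
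$$N_n-\sum_{i\le n}\{(g\ell_*)(X_i^*)-c\}=\sum_{i\le n}\{\xi_i-E[\xi_i\mid\mathcal G_{i-1}]\}$$
has second moment $o(n)$. With (A.6), this proves (5). By (A.7), $\Sigma$ is finite, so the i.i.d. CLT gives (1). ∎

### A.3. Proof of Theorem 3

Theorems 1 and 2 and Proposition 2(a) show that (i) implies (ii). Suppose that (i) fails, and fix $\kappa\in(0,1/16]$.

*The problem.* Choose $0<t_k\le2^{-k-1}$ such that $s_k:=2^kt_k^{r/(r-1)}\le m(t_k)^2<1$. Let $P$ be uniform on $(0,1)$, and set
$$g=1-\sum_{k\ge1}t_k+\sum_{k\ge1}\frac{t_k}{s_k}\mathbf 1_{(0,s_k)},\qquad\Gamma(b)=\int_0^bg(x)\,dx .$$
Then $g\ge1/2$, $Pg=1$ and $\Gamma(s_k)\ge t_k$. The $k$th term of the last series has $L^r$ norm $2^{-k(r-1)/r}$. So $g\in L^r$ and $\sigma^2:=\mathrm{Var}_P\,g\in(0,\infty)$. Take $\Theta=[-1,1]$, $F_\theta=\theta-g$ and $c=-1$, so that $\theta^*=0$ and $J=1$.

*The samplers.* For $\alpha\in A_n=[0,\kappa]$, let $b_\alpha=\Gamma^{-1}(\alpha)\le2\alpha$ and
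$$\phi_\alpha=\alpha^2g\ \text{ on }(0,b_\alpha),\qquad\phi_\alpha=\frac{1-\alpha^3}{1-b_\alpha}\in[\tfrac12,2]\ \text{ on }[b_\alpha,1).$$
The interval $(0,b_\alpha)$ is hit with probability $\alpha^3$, and a hit gives $g\ell_\alpha=\alpha^{-2}$. Define the continuous black box
$$I(\theta)=\min\{\kappa|\theta|,\ \Gamma(m(|\theta|)^2\wedge1)\}.$$

*The hypotheses.* The oracle is $P$. It is regular with $\bar F=G=1+g\le3g$, because $F_\theta-F_0$ is constant. The bound $E_\alpha(g\ell_\alpha)^{3/2}\le1+2Pg^{3/2}$ gives Assumption 1, and Assumptions 2 and 3 are clear. Cauchy–Schwarz gives $\alpha^2\le b_\alpha Pg^2$, so
$$H^2(P_\alpha,P)\le\int|\phi_\alpha-1|\le2(b_\alpha+\alpha^3)=O(b_\alpha).$$
As $b_{I(\theta)}\le m(|\theta|)^2$, the Hellinger hypothesis holds. With $Q=P$ and $K=4$, we also have $\omega(I(\theta))\le3\kappa|\theta|$.

*Only finitely many hits occur.* Let $\hat\theta_n$ be the projection onto $\Theta$ of the exact root $M_ng/\sum_{i\le n}\ell_i(X_i)$. By Lemma 1, almost surely the denominator is asymptotic to $n$, the projection is eventually inactive, and $\hat\theta_n\to0$. Decompose
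$$M_ng=N'_n+\Xi_n-D_n,\qquad\Xi_n=\sum_{i\le n:\ X_i<b_{\alpha_i}}\alpha_i^{-2},\qquad D_n=\sum_{i\le n}\alpha_i .$$
Here $N'_n$ is the martingale obtained by centering $(g\ell_i)(X_i)\mathbf 1\{X_i\ge b_{\alpha_i}\}$. On that event the weights lie in $[1/2,2]$, and $\alpha_i\to0$. Its conditional variances are therefore bounded and tend to $\sigma^2$, and the Lindeberg condition holds. The martingale CLT and strong law give
$$N'_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2),\qquad N_n'=o(n^{3/5})\ \text{a.s.}$$

For $U_n=\Xi_n+D_n$, eventually
$$E_n(U_{n+1}-U_n)=2\alpha_{n+1}\le4\kappa(|N'_n|+U_n)/n .$$
Lemma A.3 gives $U_n=O(n^{3/5})$ a.s. Thus $\alpha_n=O(n^{-2/5})$ and $\sum_n\alpha_n^3<\infty$. By the conditional Borel–Cantelli lemma, only finitely many hits occur, so $\Xi_n=O(1)$ a.s.

*The CLT fails.* Suppose that (1) holds. Then $(N_n'-D_n)/\sqrt n$ and $N_n'/\sqrt n$ have the same limit law, so
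$$E\big[\arctan(N'_n/\sqrt n)-\arctan((N'_n-D_n)/\sqrt n)\big]\to0 .$$
The integrand is nonnegative and both arguments are tight. Hence $D_n/\sqrt n\to0$ in probability.

Now take $n=\lfloor t_k^{-2}\rfloor$. If $i<n$ and $\sqrt i\,|\hat\theta_i|\ge1$, then $|\hat\theta_i|\ge t_k$, and so $\alpha_{i+1}\ge\kappa t_k$. Therefore
$$\frac{D_n}{\sqrt n}\ge\kappa t_k\sqrt n\cdot\frac1n\sum_{i<n}\mathbf 1\{\sqrt i\,|\hat\theta_i|\ge1\}.$$
As $k\to\infty$, $t_k\sqrt n\to1$. The average lies in $[0,1]$, and by (1) its mean tends to $2\Phi(-1/\sigma)>0$. This contradicts $D_n/\sqrt n\to0$. ∎

### A.4. Proof of Theorem 4

Use $w$, $\bar\ell_n$ and $F^\circ$ from Appendix A.2. Let $\varepsilon_n$ be $(F^\circ_{\hat\theta_{n-1}}\bar\ell_n)(X_n)$ minus its conditional mean. By (A.1), the conditional second moments of $\varepsilon_n$ are bounded by a constant, and the $\varepsilon_n^2$ are conditionally uniformly integrable. Relation (A.7) holds as before, so dominated convergence gives $E_{n-1}\varepsilon_n^2\to\Sigma$ a.s.

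For such noise, the linear recursion
$$v_n=(1-\gamma_nJ)v_{n-1}-\gamma_n\varepsilon_n,\qquad v_0=0,$$
satisfies $Ev_n^2=O(\gamma_n)$. In case (i), $\sqrt n\,v_n$ has the stated limit (Fabian 1968, Theorem 2.2). In case (ii), $n^{-1/2}\sum_{i\le n}v_i$ has the stated limit (Polyak and Juditsky 1992, Theorem 1). It remains to bound $z_n=u_n-v_n$, where $u_n=\hat\theta_n-\theta^*$.

Put $\xi_n=(F_{\hat\theta_{n-1}}\ell_n)(X_n)-c-Ju_{n-1}-\varepsilon_n$. By (A.2), $E_{n-1}|\xi_n|$ is at most twice the left side of (6) at $\hat\theta_{n-1}$. Given a small $\kappa>0$, choose $\delta\le1$ so that $[\theta^*-\delta,\theta^*+\delta]$ is interior to $A$ and
$$E_{n-1}|\xi_n|\le\kappa|u_{n-1}|^{1/a}\quad\text{whenever }|u_{n-1}|\le\delta .$$

Take $n_0$ with $\gamma_{n_0}J\le1$, and let $\tau$ be the first $n\ge n_0$ with $|u_n|>\delta$. For $n_0<n<\tau$ the projection is inactive, so $z_n=(1-\gamma_nJ)z_{n-1}-\gamma_n\xi_n$.

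If $u=v+z$ and $|u|\le1$, then $|u|^{1/a}\le4|v|^{1/a}+2|z|$. Also $E|v_n|^{1/a}=O(n^{-1/2})$. Thus $y_n=E[|z_n|\mathbf 1\{\tau>n\}]$ satisfies
$$y_n\le\{1-\gamma_n(J-2\kappa)\}y_{n-1}+C\kappa\gamma_nn^{-1/2}.$$
Multiply by $\sqrt n$, and recall that $\gamma J>1/2$ when $a=1$. There is a $b>0$, independent of small $\kappa$, such that for large $n$,
$$\sqrt n\,y_n\le(1-b\gamma_n)\sqrt{n-1}\,y_{n-1}+C\kappa\gamma_n .$$
Hence $\limsup_n\sqrt n\,y_n\le C\kappa/b$. Since $\Pr(\tau=\infty)\to1$ as $n_0\to\infty$ and $\kappa$ is arbitrary, both $z_n$ and $n^{-1}\sum_{i\le n}|z_i|$ are $o_P(n^{-1/2})$. ∎

### A.5. Proof of Theorem 5

Take $\Theta=(-\infty,q^*+\delta_0]$ and $F_q=\mathbf 1\{h\le q\}$. Lemma 1 gives $\hat f_n(q^*+\delta_0)>p$ eventually, and then $\hat q_n\in\Theta$. Among draws of positive weight, ties in $h$ have probability zero. The overshoot of $n\hat f_n$ at $\hat q_n$ is therefore at most one weight, which gives (2).

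Monotonicity and $f_h(q^*)>0$ give Assumptions 2 and 3. The sets $\{h\le q\}$ form a VC class, so $P_*$ is regular by Proposition 1(b). Now apply Theorem 1, Proposition 2 and Theorem 2. ∎

## Appendix B. Proofs for the Verification of Assumptions

### B.1. Proof of Proposition 1

(a) Condition (R1) holds with $\bar F=\|F_{\theta^*}\|+1/\ell_Q$ and $L_\delta=G\mathbf 1\{\delta G\ell_Q>1\}$. Let $\dot F$ be the derivative at $\theta^*$, and put
$$\rho_\delta=\sup_{0<\|\theta-\theta^*\|<\delta}\frac{\|F_\theta-F_{\theta^*}-\dot F(\theta-\theta^*)\|}{\|\theta-\theta^*\|}\le2G .$$
By the law of large numbers for $\dot F\ell_Q$ and $\rho_\delta\ell_Q$, the supremum in (R2) has limit superior at most $2P\rho_\delta$ a.s. This tends to zero with $\delta$ by dominated convergence.

(b) The envelope gives (R1). By dominated convergence, $F_\theta\ell_Q\to F_{\theta^*}\ell_Q$ in $L^2(Q)$. Asymptotic equicontinuity of Donsker classes then gives (R2). A VC-subgraph class remains one after multiplication by a fixed function. Under our measurability convention, it is Donsker if its envelope is square integrable (van der Vaart and Wellner 1996, Sections 2.5–2.6).

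(c) HJLF's Assumption 4 provides covers of $\{F_\theta:\theta\in\Theta_\delta\}$ by $N(\epsilon)$ balls of $L^2(P)$ radius $\epsilon$. The coarsest cover is a single ball, and $\int_0\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$. Let $D_{\epsilon,k}(x)$ be the oscillation at $x$ of the functions in the $k$th ball. Means within a ball differ by at most $2\epsilon$, so their assumption implies
$$\sup_{\epsilon\in\mathbb Q,\,k}\ \frac1{n\epsilon^2}\sum_{i\le n}P(D_{\epsilon,k}^2\ell_i)=O_P(1).$$
Fatou's lemma gives $\liminf_iP(D_{\epsilon,k}^2\ell_i)\ge P(D_{\epsilon,k}^2\ell_*)$ a.s. Hence $E_*(D_{\epsilon,k}\ell_*)^2\le C\epsilon^2$ uniformly in $\epsilon$ and $k$.

Since $\Sigma$ is finite, $\{F_\theta\ell_*:\theta\in\Theta_\delta\}$ has a square-integrable envelope and a finite $L^2(P_*)$ bracketing integral. Such a class is Donsker (Ossiander 1987). HJLF also assume that $F_\theta\to F_{\theta^*}$ in $L^2(P)$, so (b) applies. ∎

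### B.2. Proof of Proposition 2

Eventually $\alpha_{n+1}=I(\hat\theta_n)$. It suffices to show that $\omega(I(\theta))=o(u)$ and that $P_{I(\theta)}\to P_*$ in total variation. In (a) and (b), take $Q=P_*$ and $K=4$, and let $O_\alpha=\{4\phi_\alpha<\phi_*\}$. Then $\omega(\alpha)=E_*[\bar F\ell_*\mathbf 1_{O_\alpha}]$.

(a) On $O_\alpha$ we have $(\sqrt{\phi_*}-\sqrt{\phi_\alpha})^2\ge\phi_*/4$, so $P_*(O_\alpha)\le4H^2(P_\alpha,P_*)$. Hölder's inequality gives
$$\omega(\alpha)\le\big(E_*[(\bar F\ell_*)^r\mathbf 1_{O_\alpha}]\big)^{1/r}\big(4H^2(P_\alpha,P_*)\big)^{1-1/r}.$$
The first factor tends to zero with $P_*(O_\alpha)$. This proves (4), whose exponent is at least one. Hellinger convergence implies convergence in total variation.

(b) Choose $b>0$ such that $\psi$ is Lipschitz on the closed ball of radius $b$ about $\alpha^*$. For $v=\alpha-\alpha^*$ with $0<\|v\|\le b$, and $k=b/\|v\|$,
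$$E_*(\phi_*/\phi_\alpha)^k=\exp\big\{\psi(\alpha^*-kv)-\psi(\alpha^*)+k[\psi(\alpha^*+v)-\psi(\alpha^*)]\big\}\le C .$$
Markov's inequality gives $P_*(O_\alpha)\le C4^{-k}$. By Cauchy–Schwarz, $\omega(\alpha)\le C'2^{-b/\|v\|}$, which is $o(u)$ at $\alpha=I(\theta)$. Scheffé's lemma gives convergence in total variation.

(c) Let $\tilde\phi=\phi\bar F^2/V$ where $\bar F>0$, and $\tilde\phi=\phi$ elsewhere. Where $\bar F>0$ we have $\tilde\phi\le\phi_\alpha$ for all $\alpha$ near $\alpha^*$, so $z=\int\tilde\phi\,d\lambda\in(0,2]$. Take $\phi_Q=\tilde\phi/z$ and $K=\max(1,1/z)$. Then $\omega$ vanishes near $\alpha^*$, and $E_Q(\bar F\ell_Q)^2\le zPV<\infty$. Proposition 1(b) shows that $Q$ is regular. ∎

## References

Aolaritei L, Van Parys BPG, Lam H, Jordan MI (2025) Stochastic optimization with optimal importance sampling. arXiv:2504.03560.

Bardou O, Frikha N, Pagès G (2009) Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.* 15.

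Bibaut A, Chambaz A, Dimakopoulou M, Kallus N, van der Laan M (2021) Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.

Casella G, Robert CP (1996) Rao-Blackwellisation of sampling schemes. *Biometrika* 83.

Chatterjee S, Diaconis P (2018) The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Chen Y (2005) Another look at rejection sampling through importance sampling. *Statist. Probab. Lett.* 72.

Delyon B, Portier F (2018) Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989.

Egloff D, Leippold M (2010) Quantile estimation with adaptive importance sampling. *Ann. Statist.* 38.

Fabian V (1968) On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39.

Feng MB, Maggiar A, Staum J, Wächter A (2018) Uniform convergence of sample average approximation with adaptive multiple importance sampling. *Proc. Winter Simulation Conf.*

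Haghtalab N, Roughgarden T, Shetty A (2021) Smoothed analysis with adaptive adversaries. *Proc. FOCS.*

He S, Jiang G, Lam H, Fu MC (2021) Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631; *Oper. Res.* (2024).

Huber PJ (1967) The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.*

Ionides EL (2008) Truncated importance sampling. *J. Comput. Graph. Statist.* 17.

Lam H, Meesena W (2026) Safe start: Configuring optimization algorithms for decision-making under extreme risks. arXiv:2608.09872.

Miasojedow B, Niemiro W, Palczewski J, Rejchel W (2014) Adaptive Monte Carlo maximum likelihood. arXiv:1412.6370.

Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.

Pakes A, Pollard D (1989) Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

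Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes.* Springer.
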